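# Growth conditions and the Kurdyka–Łojasiewicz property of Moreau envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask when the Moreau envelope $e_\lambda f$ satisfies a Kurdyka–Łojasiewicz (KL) inequality although $f$ satisfies only a growth condition. We first show that, for an arbitrary closed function, quadratic growth with constant $\mu$ gives $e_\lambda f$ the KL exponent $1/2$ whenever $\lambda>\mu/2$. The threshold and the constants are optimal. Then we determine exactly how much growth beyond the threshold is needed for the KL property of $e_\lambda f$, and for the finite length of proximal sequences. For arbitrary solution sets the answers are two integral tests. For a unique minimizer they depend on the dimension, with three regimes: $n\le2$, $n=3$ and $n\ge4$. Finally, we illustrate the results on two examples from the literature.

## 1. Introduction

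The Kurdyka–Łojasiewicz (KL) inequality [1] is a standard route to the convergence of descent methods [2]. It implies the level-set subdifferential error bound (LSEB) of [3], which in turn implies the local Hölder error bound (LHEB), see [4]. The LHEB is a growth condition. It involves no subgradients and is usually the easiest of the three to verify.

The known passages from growth back to the KL inequality require regularity of the function. They assume convexity [5, 6], weak convexity with a modulus dominated by the growth [4, 7], or prox-regularity with second-order assumptions [8]. Without such assumptions the implication fails [6, Remark 29], even for semialgebraic Clarke regular functions [9].

Concerning Moreau envelopes, Yu, Li and Pong [10] proved that a KL exponent in $[1/2,1)$ passes from $f$ to $e_\lambda f$. Wang, Li, Hu, Li and Li [11] obtained corresponding results for the LSEB and the LHEB. In each case the envelope inherits a property that $f$ already has. The LHEB result [11, Theorem 4.2] is stated for a constant $\mu\ge2\lambda$, and [11, Example 4.2] lies exactly at $\mu=2\lambda$. This suggests a different question: *which growth conditions on an arbitrary closed function force the KL inequality for its envelope?*

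We first show that the LHEB with exponent $2$ and $\mu<2\lambda$ does so. Our main results, Theorems 3.2 and 4.1, then give necessary and sufficient conditions at the transition. For instance, let $S=\arg\min f$ and suppose that, near $S$,
$$f(x)-\min f\ \ge\ \frac1{2\lambda}d^2(x,S)+c\,d^{\,q}(x,S),\qquad c>0,\ q>2 .$$
The table lists exactly the exponents $q$ for which each property is guaranteed.

| Solution set | Concave KL property of $e_\lambda f$ | Kurdyka inequality for $e_\lambda f$ | Finite length of proximal sequences |
|---|---|---|---|
| arbitrary, $n\ge2$ | $q<3$ | $q<3$ | $q<4$ |
| a point, $n\le2$ | $q<3$ | all $q$ | all $q$ |
| a point, $n=3$ | $q<3$ | $q\le3$ | $q\le4$ |
| a point, $n\ge4$ | $q<3$ | $q<3$ | $q<4$ |

The short computation behind Theorem 3.1 parallels the weakly convex one in [4, 7], with the optimality of a proximal point replacing weak convexity. Related ideas appear in [3], in the characterization of growth by tilted minimizers [12], and in transport inequalities [13].

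Section 4 rests on an estimate of near-critical values in the spirit of Yomdin [14], at the borderline regularity where Sard's theorem holds qualitatively [15, 16]. The gap sums used on the circle are those of [17]. The loss of one dimension resembles Fu's theorem on distance functions [18]. Isoperimetry was used for a related packing problem in [19], and our curves are discrete relatives of Whitney's arc [20].

The paper is organized as follows. Section 2 fixes the notation. Section 3 treats arbitrary solution sets, Section 4 treats a unique minimizer, and Section 5 contains some closing comments.

## 2. Preliminaries

We write $B(x,r)$ for an open ball in $\mathbb R^n$, $d(x,A)$ for the distance to $A$, $|A|$ for Lebesgue measure and $\partial$ for the limiting subdifferential. The letters $c,C$ denote positive constants depending at most on $n$. We put $\chi(t):=\min\{1,\max\{0,2-t\}\}$.

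For a proper closed function $f:\mathbb R^n\to(-\infty,\infty]$, let
$$e_\lambda f(x):=\inf_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},$$
and let $P_\lambda f(x)$ be the set of minimizers. Suppose that $\lambda$ is below the threshold $\lambda_f$ of prox-boundedness, which is infinite if $f$ is bounded below. Then $e_\lambda f$ is locally Lipschitz, $P_\lambda f$ is nonempty-valued, locally bounded and has closed graph, and
$$\emptyset\ne\partial e_\lambda f(x)\subseteq\lambda^{-1}\big(x-P_\lambda f(x)\big),\tag{2.1}$$
see [21, Theorem 1.25 and Example 10.32]. A *proximal sequence* satisfies $x_{k+1}\in P_\lambda f(x_k)$, and its *length* is $\sum_k\|x_{k+1}-x_k\|$.

Since $\lambda e_\lambda f=e_1(\lambda f)$ and $P_\lambda f=P_1(\lambda f)$, **we take $\lambda=1$ in all proofs** and write $e:=e_1f$ and $P:=P_1f$.

Let $g$ be proper and closed, $\bar x\in\operatorname{dom}g$, $S:=\{g\le g(\bar x)\}$ and
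$$\mathfrak B:=\{x\in B(\bar x,\eta):g(\bar x)<g(x)<g(\bar x)+\nu\}.$$
The following properties at $\bar x$, with exponent $\gamma$ and constant $\mu$, are required to hold for some $\eta,\nu>0$.

- *KL property:* $(g(x)-g(\bar x))^\gamma\le\mu\,d(0,\partial g(x))$ on $\mathfrak B$, where $\gamma<1$.
- *LSEB:* $d^\gamma(x,S)\le\mu\,d(0,\partial g(x))$ on $\mathfrak B$.
- *LHEB:* $d^\gamma(x,S)\le\mu\,(g(x)-g(\bar x))$ on $B(\bar x,\eta)\setminus S$.

By [4, Theorem 2.1], the KL property with exponent $1/2$ implies the LSEB with exponent $1$, which implies the LHEB with exponent $2$.

**Definition 2.1** ([1, 5]). The function $g$ satisfies the *Kurdyka inequality* at $\bar x$ if there are $\eta,\nu>0$ and $\varphi\in C[0,\nu)\cap C^1(0,\nu)$, with $\varphi(0)=0$ and $\varphi'>0$, such that
$$\varphi'\big(g(x)-g(\bar x)\big)\,d(0,\partial g(x))\ge1\quad\text{on }\mathfrak B .$$
If $\varphi$ can be chosen concave, $g$ has the *concave KL property* at $\bar x$.

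Suppose this inequality holds, $g$ is continuous and $g(\bar x)=0$. If $X\subseteq\mathfrak B$ is connected and $d(0,\partial g)\le\sigma$ on $X$, then $g(X)$ is an interval and
$$\int_{g(X)}\varphi'\ge|g(X)|/\sigma.\tag{2.2}$$

**Definition 2.2.** Let $\omega:(0,\infty)\to(0,1]$ be continuous and nondecreasing, and set $\omega(0):=0$. The class $\mathcal G(\omega)$ consists of the proper closed functions $f$ with $f(0)=\min f=0$ and
$$f(x)\ge\frac{1+\omega(d(x,S))}{2\lambda}\,d^2(x,S)\quad\text{for all }x,\qquad S:=\arg\min f.\tag{2.3}$$
The subclass with $S=\{0\}$ is denoted by $\mathcal G_0(\omega)$.

If (2.3) is known only near $0$, one may replace $f$ by its maximum with the right-hand side. This changes neither $e_\lambda f$ nor $P_\lambda f$ near $0$, because $y\in P_\lambda f(x)$ implies $\|y\|\le2\|x\|$.

## 3. From growth to the KL property of the envelope

We begin on the side $\mu<2\lambda$.

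**Theorem 3.1.** *Let $f$ be proper, closed and prox-bounded. Assume that:*

*(i) $\lambda\in(0,\lambda_f)$ and $0\in\partial e_\lambda f(\bar x)$;*

*(ii) $f$ satisfies the LHEB at $\bar x$ with exponent $2$ and a constant $\mu<2\lambda$.*

*Put $\kappa:=\frac{2\lambda+\mu}{2\lambda-\mu}$. Then, at $\bar x$, the envelope $e_\lambda f$ has the KL property with exponent $1/2$ and constant $\kappa\sqrt{\lambda/2}$, and the LSEB with exponent $1$ and constant $\kappa\lambda$.*

*Proof.* Let $f(\bar x)=0$ and $S=\{f\le0\}$. By (2.1), $\bar x\in P(\bar x)$, so $e(\bar x)=0$. Suppose the LHEB holds on $B(\bar x,\eta)$. Take $x\in B(\bar x,\eta/2)$ and $y\in P(x)$, and put $s=\|x-y\|$, $t=d(y,S)$. Then
$$2f(y)+s^2=2e(x)\le d^2(x,S)\le(t+s)^2.\tag{3.1}$$
If $f(y)\le0$, then $t=0$. Otherwise $s<\|x-\bar x\|$, so $y\in B(\bar x,\eta)$ and $t^2\le\mu f(y)$. Now (3.1) gives $t\le2\mu s/(2-\mu)$.

In both cases $d(x,S)\le\kappa s$. Hence $d(x,S)\le\kappa\,d(0,\partial e(x))$ by (2.1). Both assertions follow from $2e\le d^2(\cdot,S)$ and $S\subseteq\{e\le0\}$. ∎

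**Corollary 3.1.** *Let $\bar x$ be a global minimizer of a proper closed function $f$. The following are equivalent:*

*(i) $f$ satisfies the LHEB at $\bar x$ with exponent $2$;*

*(ii) $e_\lambda f$ has the KL property at $\bar x$ with exponent $1/2$ for some $\lambda>0$;*

*(iii) $e_\lambda f$ satisfies the LSEB at $\bar x$ with exponent $1$ for some $\lambda>0$.*

*Proof.* Theorem 3.1 gives (i) ⇒ (ii). By [4], (ii) implies (iii), and (iii) implies the LHEB with exponent $2$ for $e_\lambda f$. This gives (i), since $e_\lambda f\le f$ and the two functions have the same minimizers and minimum value. ∎

The next example shows that Theorem 3.1 is optimal.

**Example 3.1.** Let $\lambda=1$, $a=2/\mu$, $t_1=1$ and $t_{k+1}=\exp(-1/t_k)$. Put $f(y)=ay^2/2$ on $A=\{0,t_1,t_2,\dots\}$ and $f=\infty$ elsewhere. Then $P(x)$ is the projection of $x/(1+a)$ onto $A$. For large $k$ and $x_k=(1+a)(t_k/2+t_{k+1})$, we get $e'(x_k)=x_k-t_k$ and $2e(x_k)/x_k^2\to1$.

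- If $\mu<2$, then $x_k/e'(x_k)\to\kappa$, so neither constant can be lowered.
- If $\mu=2$, then $e'(x_k)=2t_{k+1}$, so $e$ has no KL exponent and no LSEB exponent at $0$.
- If $\mu>2$, then $t_k$ is a stationary point of $e$ for all large $k$.

We now turn to the transition. For $f\in\mathcal G(\omega)$ we write $\rho(x):=\sqrt{2e(x)}$.

**Lemma 3.1.** *Let $f\in\mathcal G(\omega)$, $y\in P(x)$ and $s=\|x-y\|$. Then:*

*(a) $\rho(x)\le d(x,S)\le\rho(x)+s$;*

*(b) $s\ge\frac14\rho(x)\,\omega(\rho(x)/2)$;*

*(c) $\rho(x)^2-\rho(y)^2\ge s^2+\omega(\rho(y))\rho(y)^2$.*

*Proof.* With $t=d(y,S)$, (3.1) gives
$$(1+\omega(t))t^2+s^2\le\rho(x)^2\le d^2(x,S)\le(t+s)^2 .$$
This yields (a), and it yields (c) because $\rho(y)\le t$. Part (b) is clear if $s\ge\rho(x)/2$. Otherwise $t\ge\rho(x)/2$, and (b) follows from $\omega(t)t\le2s$. ∎

For a proximal sequence put
$$\rho_k=\rho(x_k),\qquad s_k=\|x_{k+1}-x_k\|,\qquad\tau_k=(\rho_k^2-\rho_{k+1}^2)^{1/2}.$$
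By (c), $s_k\le\tau_k$ and $\rho_k\downarrow0$. For $R\in2^{\mathbb Z}$ let $I_R=\{k:R<\rho_{k+1}\le\rho_k\le2R\}$. At most one further index has $R<\rho_k\le2R$, and its step is at most $2R$. Hence
$$\sum_ks_k\le\sum_{R<\rho_0}\Big(2R+\sum_{k\in I_R}\tau_k\Big),\qquad\tau_k\ge R\sqrt{\omega(R)}\quad(k\in I_R).\tag{3.2}$$

**Theorem 3.2.** *Let $n\ge2$ and $\lambda>0$.*

*(a) The following are equivalent:*

- *(i) $\int_0^1dt/\omega(t)<\infty$;*
- *(ii) for every $f\in\mathcal G(\omega)$, $e_\lambda f$ has the concave KL property at $0$;*
- *(iii) for every $f\in\mathcal G(\omega)$, $e_\lambda f$ satisfies the Kurdyka inequality at $0$.*

*(b) The following are equivalent:*

- *(i) $\int_0^1dt/\sqrt{\omega(t)}<\infty$;*
- *(ii) for every $f\in\mathcal G(\omega)$, every proximal sequence has finite length;*
- *(iii) for every $f\in\mathcal G(\omega)$, every bounded proximal sequence converges.*

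*Proof.* In both parts (ii) ⇒ (iii) is trivial. We build the counterexamples in $\mathbb R^2$ and extend them by $+\infty$ to $\mathbb R^n$.

(a) Under (i), Lemma 3.1(b) and (2.1) show that the concave function $\varphi(v)=4\int_0^{\sqrt{2v}}dt/\omega(t/2)$ satisfies Definition 2.1.

Suppose that (i) fails. With $t_k=2^{-k}$ and $\delta_k=\omega(t_k)$ we have $\sum_k t_k/\delta_k=\infty$. Let $S$ be the union of the horizontal lines at heights $0$ and $8t_k$, $k\ge1$. Let $\Gamma_k$ be the segment formed by the points
$$y_k(r)=\big((t_k-r)/\delta_k,\ 8t_k+r\big),\qquad t_k/2\le r\le t_k.$$
Put $f=0$ on $S$, $f(y_k(r))=(1+\delta_k)r^2/2$, and $f=\infty$ elsewhere. Then $f\in\mathcal G(\omega)$.

Fix $k$, drop it from the notation, and let $x(r)=y(r)+(0,\delta r)$. We have
$$2e(x(r))\le(1+\delta)r^2+\delta^2r^2<d^2(x(r),S).$$
The other segments are separated from $x(r)$ by lines of $S$. So every proximal point of $x(r)$ has the form $y(r')$. Its distance $s$ from $x(r)$ satisfies $|r-r'|\le\delta(s+\delta t)$, and
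$$s^2\le\delta^2t^2+(1+\delta)(r^2-r'^2)\le\delta^2t^2+4\delta t(s+\delta t).$$
Thus $s\le5\delta t$, and
$$-24\delta^2t^2\le2e(x(r))-(1+\delta)r^2\le\delta^2t^2 .$$

Assume that the Kurdyka inequality holds on $B(0,\eta)$. Let $X_k$ consist of the points $x(r)$ with first coordinate at most $\ell_k=\min\{t_k/(2\delta_k),\eta/2\}$. Then $2|e(X_k)|\ge t_k\delta_k\ell_k-25\delta_k^2t_k^2$. For large $k$, (2.2) gives
$$\int_{e(X_k)}\varphi'\ge\ell_k/10-3t_k .$$
The intervals $e(X_k)\subseteq[t_k^2/8,2t_k^2]$ have bounded overlap, and $\sum_k\ell_k=\infty$. This contradicts the integrability of $\varphi'$ at $0$.

(b) Since $\sum_{k\in I_R}\tau_k^2\le3R^2$, (3.2) gives $\sum_{k\in I_R}\tau_k\le3R/\sqrt{\omega(R)}$. Hence (i) implies (ii).

Suppose that (i) fails, so that $\omega(0+)=0$. For $r$ with $\omega(r)\le1/16$, consider the moves
$$(a,r)\mapsto\big(a\pm r\sqrt{\omega(r)},\ (1-2\omega(r))r\big).$$
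Under iteration the heights tend to $0$. A move from height $r$ to height $r'$ has horizontal length at least $\frac12\int_{r'}^rdt/\sqrt{\omega(2t)}$. So the horizontal lengths have infinite sum.

We form finite blocks of points. The first block starts with $a=0$. Odd blocks move right until $a\ge1$, and even blocks move left until $a\le0$. If a block ends at $(a,b)$, the next one starts at $(a,\omega(b)b/8)$. Put $f=0$ on $S=\mathbb R\times\{0\}$, $f(a,r)=(1+\omega(r))r^2/2$ at the points of the blocks, and $f=\infty$ elsewhere. Then $f\in\mathcal G(\omega)$.

The proximal points of $(a,r)$ are the maximizers over $\operatorname{dom}f$ of
$$G(a',r')=2r'(r-r')-\omega(r')r'^2-(a-a')^2 .$$
Note that $G\le0$ if $r'=0$ or $r'\ge r$, and that always $G\le2rr'$.

If $(a,r)$ is not last in its block, its successor has $G\ge\omega(r)r^2$, while points of later blocks have $G\le\omega(r)r^2/4$. So the proximal step moves forward within the block. If $(a,r)$ is last, the first point $(a,h)$ of the next block has $G\ge rh$, while all subsequent blocks have $G\le rh/4$. So the step enters the next block.

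A proximal sequence started in the first block therefore visits the last point of every block. It is bounded and does not converge. ∎

## 4. The role of the dimension at a unique minimizer

For $\sigma\in(0,1]$ define
$$K_n(\sigma):=\begin{cases}1,&n\le2,\\[2pt] \dfrac1{\sigma\log^2(9/\sigma)},&n=3,\\[8pt] 1/\sigma,&n\ge4.\end{cases}$$
Each $K_n$ is nonincreasing, $c\le K_n(\sigma)\le1/\sigma$, and $K_n(\sigma/4)\le4K_n(\sigma)$. For a function $\psi$ with values in $(0,1]$, put
$$\Sigma_n(\psi):=\sum_{j\ge0}\ \sup_{t\in T_j}\ t\,K_n(\psi(t)),\qquad T_j:=\big[2^{-2^{j+1}},\,2^{-2^j}\big].$$
This series always converges when $n\le2$. We will show that it replaces the integrals of Theorem 3.2. Four lemmas are needed, the first of which is a packing bound.

**Lemma 4.1.** *Let $A\subset B(0,D)\subset\mathbb R^2$ be finite, with $D\ge2$. Suppose there is an injective $u:A\to\mathbb Z$ with $|u(a)-u(b)|\le\|a-b\|^2$ for all $a,b\in A$. Then $\#A\le CD^2/\log^2D$.*

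*Proof.* Write $A^r=\{z:d(z,A)\le r\}$. Let $\alpha_k$ be the infimum of $|A^{2^k}|/\#A$ over all nonempty finite planar sets admitting such a $u$. These sets are $1$-separated, so $\alpha_0\ge\pi/4$.

Fix $(A,u)$, and put
$$\Delta(z)=d(z,A),\qquad U(z)=\min_{a\in A}\{u(a)+2\|z-a\|^2\}.$$
The hypothesis and $\|a-b\|^2\le2\|z-a\|^2+2\|z-b\|^2$ give $|U(z)-u(a)|\le2\|z-a\|^2$ for all $a\in A$. If $a$ attains the minimum, comparison with a point of $A$ nearest to $z$ gives
$$2\|z-a\|^2\le2\Delta^2+(\|z-a\|+\Delta)^2 .$$
Hence $\|z-a\|\le3\Delta$, and $\|\nabla U\|\le12\Delta$ almost everywhere.

Let $r=2^k$. For each interval $I=[ir^2,(i+1)r^2)$, $i\in\mathbb Z$, let $A_I=u^{-1}(I)$, so that $\#A_I\le r^2$. The compactly supported Lipschitz function
$$w_I=\chi(\Delta/r)\,\chi\big(d(U,I)/(2r^2)\big)$$
equals $1$ on $A_I^r$. The planar Sobolev inequality $\|w\|_{L^2}\le\|\nabla w\|_{L^1}$ gives
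$$\int\|\nabla w_I\|\ge|A_I^r|^{1/2}\ge(\alpha_k\,\#A_I)^{1/2}\ge\sqrt{\alpha_k}\,\#A_I/r .$$
On the other hand, $\|\nabla w_I\|\le7\Delta/r^2$, and $w_I$ vanishes unless $\Delta\le2r$ and $d(U,I)\le4r^2$. At each point the last condition holds for at most ten intervals. Summing over $I$, we obtain
$$\sqrt{\alpha_k}\,\#A\le70\int_{\{\Delta\le2^{k+1}\}}2^{-k}\Delta .$$

Now sum over $0\le k<l$. The integrands add up to at most $4$ and vanish outside $A^{2^l}$. Taking the infimum over $A$ gives
$$\alpha_l\ge\frac1{280}\sum_{k<l}\sqrt{\alpha_k}.$$
By induction, $\sqrt{\alpha_l}\ge(l+1)/1120$. Finally, choose $2^l\le D<2^{l+1}$ and use $|A^{2^l}|\le4\pi D^2$. ∎

**Lemma 4.2.** *Let $\epsilon\in(0,1]$. Let $\mathcal F$ be a nonempty set of triples $(\theta,\sigma,u)$, with $\theta$ a unit vector of $\mathbb R^n$, $\sigma\ge\epsilon$ and $u\in[1,4]$. Suppose that any two triples satisfy*
$$|u-u'|^{1/2}\le7\,(\sigma+\sigma'+\|\theta-\theta'\|).\tag{4.1}$$
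*Then the continuous function $m(r):=\inf_{\mathcal F}\{\sigma+|r-u|^{1/2}\}$ satisfies $\int_1^4dr/m(r)\le CK_n(\epsilon)$.*

*Proof.* For $n\ge4$ it suffices to note that $m\ge\epsilon$.

Let $n\le2$. We select triples $(\theta_i,\sigma_i,u_i)$ one at a time. Call $(\theta,\sigma,u)$ *covered* once $\|\theta-\theta_i\|\le\sigma$ for some selected $i$. At each step, select an uncovered triple whose $\sigma$ is at most twice the infimum over all uncovered triples.

For $i<l$ we have $\|\theta_i-\theta_l\|>\sigma_l\ge\sigma_i/2$. Thus the process stops, and
$$|u_i-u_l|^{1/2}\le28\|\theta_i-\theta_l\|.$$
If a triple is first covered at step $i$, then $\sigma_i\le2\sigma$, so $|u-u_i|^{1/2}\le28\sigma$. With $V=\{u_i\}$, this gives $d(r,V)^{1/2}\le28\,m(r)$.

Relabel the selected triples in their order along the circle. Then $\sum_i|u_{i+1}-u_i|^{1/2}\le56\pi$. If $V$ has $N$ bounded gaps longer than $\ell$, they split $V$ into $N+1$ groups. The sequence $(u_i)$ visits every group, so it makes at least $N$ jumps longer than $\ell$. As $\ell$ is arbitrary, the gaps $J$ of $V$ satisfy $\sum_J|J|^{1/2}\le56\pi$.

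The integral of $d(r,V)^{-1/2}$ over a gap $J$ is $2\sqrt2\,|J|^{1/2}$. The two outer intervals contribute at most $4\sqrt3$. This proves the bound.

Let $n=3$. We claim that
$$|\{r:m(r)<\sigma\}|\le C/\log^2(9/\sigma),\qquad0<\sigma\le1.\tag{4.2}$$
Every such $r$ is within $\sigma^2$ of the value $u$ of a triple whose second entry is below $\sigma$. Cover the sphere by the six caps on which one coordinate is at least $1/\sqrt3$ or at most $-1/\sqrt3$. On each cap, the projection $\Pi$ that deletes this coordinate satisfies $\|\theta-\theta'\|\le2\|\Pi\theta-\Pi\theta'\|$.

Among the triples in question with $\theta$ in one cap, choose a maximal $(28\sigma)^2$-separated set of values $u_1<\dots<u_N$. By (4.1), $\|\theta_i-\theta_l\|\ge2\sigma|i-l|^{1/2}$. Lemma 4.1, applied to the points $\Pi\theta_i/\sigma$ with $D=9/\sigma$, gives $N\sigma^2\le C/\log^2(9/\sigma)$. By maximality, (4.2) follows. Therefore
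$$\int_1^4\frac{dr}{m(r)}\le3+\sum_{1\le2^i<1/\epsilon}\frac{C\,2^{i}}{\log^2(9\cdot2^i)}\le CK_3(\epsilon).\qquad∎$$

The next lemma shows that, at a unique minimizer, the near-critical values of the envelope are controlled by directions alone. For $x\ne0$ put $\theta(x)=x/\|x\|$ and $s(x)=d(x,P(x))$. By (2.1), $s(x)\le d(0,\partial e(x))$.

**Lemma 4.3.** *Let $f$ be closed, with $f(0)=0$ and $f\ge\|\cdot\|^2/2$. Let $x,x'\ne0$, and denote the corresponding quantities by $\rho,s,\theta$ and $\rho',s',\theta'$.*

*(a) If $\rho,\rho'\in[R,2R]$, then the triples $(\theta,s/R,\rho^2/R^2)$ and $(\theta',s'/R,\rho'^2/R^2)$ satisfy (4.1).*

*(b) If $\rho'\ge2\rho$, $\|\theta-\theta'\|\le1/8$ and $s\le\rho/16$, then $s'\ge\rho/4$.*

*Proof.* Assume $\rho'\ge\rho$, and put $D=\rho'-\rho$ and $E=2s+s'+\rho\|\theta-\theta'\|$. Lemma 3.1(a), whose proof does not use $\omega>0$, gives $\|x-\rho\theta\|\le s$ and $\|x'-\rho'\theta'\|\le s'$. Hence $\|x-x'\|+s\le D+E$.

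Choose $y\in P(x)$ with $\|x-y\|=s$. Then
$$\rho'^2\le2f(y)+\|x'-y\|^2\le\rho^2+(D+E)^2,$$
that is, $2D(\rho-E)\le E^2$. Consequently,
$$E\le\rho/2\quad\Longrightarrow\quad D\le E^2/\rho.\tag{4.3}$$

In (a) we have $D\le\rho$, so $D\le4E^2/\rho$ whether or not $E\le\rho/2$. Thus
$$\rho'^2-\rho^2\le3\rho D\le12E^2\le48\,(s+s'+R\|\theta-\theta'\|)^2 .$$
In (b), $s'<\rho/4$ would give $E<\rho/2$. Then $D<\rho/4$ by (4.3), a contradiction. ∎

The last lemma supplies the extremal configurations.

**Lemma 4.4.** *Let $n\in\{3,4\}$. For every sufficiently small $\delta>0$ there are points $y_0,\dots,y_N\in\mathbb R^n$, with $\delta N\ge cK_n(\delta)$, such that:*

*(i) $\|y_i\|^2=1-4\delta^2i\ge1/4$;*

*(ii) $\|y_{i+1}-y_i\|^2\le2\delta^2$, and $\|y_i-y_l\|\ge\delta$ for $i\ne l$;*

*(iii) $\|y_i-y_l\|^2\ge8\delta^2|i-l|$ whenever $|i-l|\ge256$.*

*Proof.* Let $p=n-1$. We first construct Hilbert curves with gaps. For each $k$ we find a path $z_0,\dots,z_{M_k}$ in $\mathbb Z^p\cap[0,L_k]^p$, with unit steps, which joins two adjacent vertices of this cube and satisfies
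$$\|z_i-z_l\|^2\ge|i-l|.\tag{4.4}$$
Start with a single edge, so that $L_0=M_0=1$. Given the $k$th path, put $L=L_k$ and $g=\lceil9\sqrt{M_k}\,\rceil$. Use the following lists $b_1,\dots,b_{2^p}$ and $w_0,\dots,w_{2^p}$ of integer vectors.

- For $p=2$: $b=(00,01,11,10)$ and $w=(00,01,11,21,20)$.
- For $p=3$: $b=(000,001,011,010,110,111,101,100)$ and $w=(000,001,011,021,121,221,211,201,200)$.

The points $gb_i+Lw_{i-1}$ and $gb_i+Lw_i$ are adjacent vertices of the cube $(L+g)b_i+[0,L]^p$. Join them by a congruent copy of the $k$th path inside this cube. Then join $gb_i+Lw_i$ to $gb_{i+1}+Lw_i$ by a straight segment of $g$ unit steps. The new path has
$$L_{k+1}=2L+g,\qquad M_{k+1}=2^pM_k+(2^p-1)g\le g^2 .$$

To check (4.4), label each copy by the vertex $b_i$ of the unit cube, and each segment by the edge $[b_i,b_{i+1}]$. Pieces with disjoint labels are separated by a slab of width $g$, so (4.4) holds between them. It is obvious within one segment.

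In the remaining case, the two points lie on one copy or on its two adjoining segments. Write them in path order as $z=v+a\nu$ and $z'=v'+a'\nu'$. Here $v,v'$ belong to the copy, $a,a'\ge0$ are the numbers of steps along the segments, and $\nu,\nu'$ are the outward directions of the segments. These directions are orthogonal. If $a>0$, then $\nu$ is an outer normal of the cube at $v$, and likewise for $\nu'$. Hence $\|z-z'\|^2\ge\|v-v'\|^2+a+a'$, and (4.4) follows by induction.

Since $M_k\ge2^{pk}$ and $M_{k+1}\le2^pM_k(1+CM_k^{-1/2})$, we have $M_k\le C2^{pk}$. Therefore $L_k\le C(k+1)2^k$ if $p=2$, and $L_k\le C8^{k/2}$ if $p=3$. Also $L_k\ge2^k$, and $M_k\le L_k^2$ by (4.4).

Take the largest $k$ with $320\,\delta L_k\le1$, and put $N=16M_k$. The preceding bounds give $\delta N\ge cK_n(\delta)$. Dilate the path by $16$ and subdivide it into unit steps. This gives distinct lattice points $\zeta_0,\dots,\zeta_N$ with $\delta\|\zeta_i\|\le1/10$. For $|i-l|\ge256$, rounding the indices to multiples of $16$ gives
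$$\|\zeta_i-\zeta_l\|\ge4\sqrt{|i-l|-16}-16\ge\sqrt{8|i-l|}.$$
Set $y_i=(\delta\zeta_i,h_i)$ with $h_i=(1-4\delta^2i-\delta^2\|\zeta_i\|^2)^{1/2}$. Then $h_i\ge0.9$ and $|h_{i+1}-h_i|\le(4\delta^2+\delta/5)/1.8\le\delta$. Properties (i)–(iii) follow. ∎

We can now prove the main result of this section.

**Theorem 4.1.** *Let $n\ge1$ and $\lambda>0$.*

*(a) The envelope $e_\lambda f$ satisfies the Kurdyka inequality at $0$ for every $f\in\mathcal G_0(\omega)$ if and only if $\Sigma_n(\omega)<\infty$.*

*(b) Every proximal sequence of every $f\in\mathcal G_0(\omega)$ has finite length if and only if $\Sigma_n(\sqrt\omega)<\infty$.*

*(c) The envelope $e_\lambda f$ has the concave KL property at $0$ for every $f\in\mathcal G_0(\omega)$ if and only if $\Sigma_4(\omega)<\infty$. This condition is the same in all dimensions.*

*Proof.* Let $\psi=\omega$ in (a) and (c), and $\psi=\sqrt\omega$ in (b).

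*Step 1: few shells contain very small slopes.* Let $f\in\mathcal G_0(\omega)$. For $R=2^{-k}$, $k\ge0$, put
$$X_R=\{x:R\le\rho(x)\le2R\},\qquad\epsilon_R=\min\Big\{1,\inf_{X_R}\frac{s}{R}\Big\},\qquad\eta_R=\max\Big\{\epsilon_R,\frac{\psi(R/2)}4\Big\}.$$
By Lemma 3.1(b), $\eta_R=\epsilon_R$ when $\psi=\omega$. Call $R$ *flat* if $\epsilon_R<\sqrt R$. For each flat $R$, choose $x_R\in X_R$ with $s(x_R)<R^{3/2}$.

Divide the unit sphere into finitely many pieces of diameter at most $1/8$. Let $R=2^{-k}$ and $R'=2^{-k'}$ be flat, with $R/2,R'/2\in T_j$, $j\ge4$ and $k\ge k'+2$. If $\theta(x_R)$ and $\theta(x_{R'})$ lie in the same piece, Lemma 4.3(b) gives $R'^{3/2}>R/4$. Thus $k-k'>k'/2-2\ge2^{j-2}$.

Since $2^j\le k+1\le2^{j+1}$, at most $C$ flat values of $R$ have $R/2\in T_j$. For every other $R$ and every $p\ge1$, we have $RK_p(\eta_R)\le\sqrt R$. Therefore
$$\sum_RR\,K_p(\eta_R)\le C+C\,\Sigma_p(\psi)\qquad(p\ge1).\tag{4.5}$$

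*Step 2: sufficiency.* By Lemma 4.3(a), Lemma 4.2 applies to the triples
$$\big(\theta(x),\ \max\{s(x)/R,\eta_R\},\ \rho(x)^2/R^2\big),\qquad x\in X_R .$$
It yields a positive continuous function $m_R$ with $\int_1^4dr/m_R(r)\le CK_n(\eta_R)$.

For (a), note that $R\,m_R(2e(x)/R^2)\le s(x)$ on $X_R$. Define $H_R(v)=1/(R\,m_R(2v/R^2))$ on $[R^2/2,2R^2]$. Extend it to a nonnegative continuous function supported in $[R^2/4,4R^2]$, adding at most $R$ to its integral. Then $\sum_RH_R$ is continuous and positive on $(0,2)$, and it is integrable by (4.5). Its primitive is the required $\varphi$.

For (b), let $k\in I_R$. By (3.2) and $s(x_k)\le s_k\le\tau_k$, we have $\tau_k/R\ge\max\{s(x_k)/R,\eta_R\}$. So $m_R\le2\tau_k/R$ on the interval $[\rho_{k+1}^2/R^2,\rho_k^2/R^2]$, which has length $\tau_k^2/R^2$. These intervals do not overlap, whence
$$\sum_{k\in I_R}\tau_k\le2R\int_1^4\frac{dr}{m_R(r)}\le CR\,K_n(\eta_R).\tag{4.6}$$
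Only finitely many $k$ have $\rho_k>2$. So (3.2) and (4.5) show that the length is finite.

For (c), (4.5) with $p=4$ gives $\sum_RR/\epsilon_R<\infty$. The function
$$\varphi'(v)=\sum_R\frac{\chi(v/(2R^2))}{R\,\epsilon_R}$$
is then continuous, nonincreasing and integrable. Moreover, $\varphi'(e(x))\,s(x)\ge1$ on each $X_R$.

*Step 3: construction of the counterexamples.* For (a) and (b) there is nothing to prove when $n\le2$. Extending by $+\infty$, we may assume $n\in\{3,4\}$ in these parts. Put $p=n$ in (a) and (b), and $p=4$ in (c). Suppose that $\Sigma_p(\psi)=\infty$.

Choose $t_j\in T_j$ with $\sum_jt_jK_p(\psi(t_j))=\infty$. The terms with $\psi(t_j)>\sqrt{t_j}$ have a finite sum, and we discard them. Put $\delta_j=\max\{\psi(t_j),t_j^2\}$. The series $\sum_jt_jK_p(\delta_j)$ still diverges, because $tK_p(t^2)\ge c$.

Keep only the large $j$ in a suitable residue class modulo $4$, and relabel. Then $t_{j+1}\le t_j^8$, the numbers $\delta_j\le1/10$ are small enough for Lemma 4.4, and
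$$\delta_j\ge\psi(t_j),\qquad t_{j+1}\le\delta_j^2t_j/8,\qquad\sum_jt_jK_p(\delta_j)=\infty.\tag{4.7}$$

In (a) and (b), let $Y_j$ be the configuration of Lemma 4.4 for $\delta_j$, multiplied by $t_j$. Rotate these sets successively, so that the first point of $Y_{j+1}$ is a positive multiple of the last point of $Y_j$. In (c), let $Y_j=\{t_j\xi\}$ for a fixed unit vector $\xi$.

Put $\varepsilon_j=\delta_j$ in (a) and (c), and $\varepsilon_j=\delta_j^2$ in (b). Define
$$f(0)=0,\qquad f(y)=\tfrac12(1+\varepsilon_j)\|y\|^2\quad(y\in Y_j),\qquad f=\infty\ \text{ elsewhere}.$$
Then $f\in\mathcal G_0(\omega)$. The set $P(x)$ consists of the maximizers of $G_x(y)=\|x\|^2-2f(y)-\|x-y\|^2$, and on $Y_j$
$$G_x(y)=2\langle x-y,y\rangle-\varepsilon_j\|y\|^2 .$$
We have $G_x(y)\le0$ if $y=0$ or $\|y\|\ge\|x\|$, and always $G_x(y)\le2\|x\|\|y\|$. Below, $t,\delta,N$ and $y_0,\dots,y_N$ refer to $Y_j$.

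*Step 4: necessity in (b).* Let $x=y_i$ with $i<N$. Lemma 4.4 gives
$$G_x(y_{i+1})\ge(4-1-2)\delta^2t^2=\delta^2t^2,$$
and $G_x(y_l)\le0$ for $l\ge i+256$. On the later sets, $G_x\le\delta^2t^2/4$ by (4.7). So every proximal point of $y_i$ is some $y_l$ with $i<l<i+256$.

Let $x=y_N$. On $Y_{j+1}$ we have $G_x(y)\le2\|x\|\|y\|-(2+\varepsilon_{j+1})\|y\|^2$, with equality at the first point. This bound increases strictly for $\|y\|\le t_{j+1}$. Its value at the first point is at least $\|x\|t_{j+1}$, which exceeds $2\|x\|t_{j+2}$. So the first point of $Y_{j+1}$ is the only proximal point of $y_N$.

A proximal sequence started at the first point of $Y_1$ thus makes at least $N/256$ steps in each $Y_j$, each of length at least $\delta t$. Its length is at least $c\sum_jt_jK_n(\delta_j)=\infty$.

*Step 5: necessity in (a) and (c).* Let $Z_j$ be the polygonal line through the points $(1+10\delta)y_i$. For $x\in Z_j$, choose $i$ with $\|x-(1+10\delta)y_i\|\le3\delta t$. Then $\|x\|\le3t$, $\|x-y_i\|\le13\delta t$, and
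$$G_x(y_i)\ge19\delta\|y_i\|^2-6\delta t\|y_i\|\ge\delta t^2 .$$
By (4.7), this exceeds $G_x$ at every point outside $Y_j$. So every proximal point of $x$ is some $y_l\in Y_j$.

In (c), it follows that the slope of $e$ at $(1+10\delta)t\xi$ is $10\delta t$, and that $e\ge t^2/2$ there. A nonincreasing $\varphi'$ would therefore satisfy $\varphi'\ge1/(10\delta_jt_j)$ on $[t_j^2/4,t_j^2/2]$ for large $j$. These intervals are disjoint, so (4.7) contradicts the integrability of $\varphi'$.

In (a), put $s=\|x-y_l\|$. Comparing $y_l$ with $y_i$ and using Lemma 4.4(iii), we obtain
$$s^2\le169\delta^2t^2+5\delta^2t^2|l-i|\le1449\,\delta^2t^2+\tfrac58(s+13\delta t)^2 .$$
Hence $s\le C\delta t$, and so $d(0,\partial e)\le C\delta t$ on $Z_j$. By Lemma 3.1(a), $2e(x)$ differs from $\|x\|^2$ by at most $C\delta t^2$ on $Z_j$. Comparing the two ends of $Z_j$ gives
$$|e(Z_j)|\ge2\delta^2Nt^2-C\delta t^2 .$$
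If the Kurdyka inequality held, (2.2) would give
$$\int_{e(Z_j)}\varphi'\ge c\,t_jK_n(\delta_j)-Ct_j$$
for large $j$. The intervals $e(Z_j)\subseteq[t_j^2/8,5t_j^2]$ are disjoint, so this again contradicts (4.7). ∎

**Remark 4.1.** The table in Section 1 follows from Theorems 3.2 and 4.1 with $\omega(t)=\min\{1,2\lambda c\,t^{q-2}\}$. At the endpoints $q=3$ and $q=4$, the terms of the relevant series are of order $4^{-j}$ if $n=3$, and of order $1$ if $n\ge4$.

The same arguments settle the case $\mu=2\lambda$ and describe the approach to it.

**Corollary 4.1.** *Let $f$ be closed, with $f(0)=0$ and $f\ge\|\cdot\|^2/(2\lambda)$. Then $0$ is an isolated stationary point of $e_\lambda f$. The Kurdyka inequality holds for $e_\lambda f$ at $0$ for all such $f$ if and only if $n\le2$.*

*Proof.* Suppose that $s$ vanished along a sequence of nonzero points tending to $0$. Two of them would have $\|\theta-\theta'\|\le1/8$ and $\rho'\ge2\rho$, contradicting Lemma 4.3(b). So $s>0$ on a punctured neighborhood of $0$.

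Since $s$ is lower semicontinuous and $X_R$ is compact, $\epsilon_R>0$ for small $R$. If $n\le2$, Step 2 applies with $\eta_R=\epsilon_R$ and $K_n=1$. If $n\ge3$, apply Theorem 4.1(a) with $\omega(t)=\min\{1,t^2\}$. ∎

**Corollary 4.2.** *Let $\lambda\le\mu<2\lambda$ and $\varepsilon=2\lambda/\mu-1$. Consider all closed $f$ with $f(0)=0$ and $\|x\|^2\le\mu f(x)$ for all $x$. The supremum of the lengths of their proximal sequences with $\|x_0\|=1$ lies between $cK_n(\sqrt\varepsilon)$ and $CK_n(\sqrt\varepsilon)$.*

*Proof.* The upper bound follows from (3.2) and (4.6) with $\omega\equiv\varepsilon$. Every such sequence tends to $0$ and so has length at least $1$. This gives the lower bound when $n\le2$ or $\varepsilon$ is not small. Otherwise, use Step 4 with a single set $Y_1$, $t=1$ and $\delta=\sqrt\varepsilon$. ∎

We close with the two functions studied in [11].

**Example 4.1.** Let $f(x)=x^2(2+\cos\frac1x)$ for $x\ne0$, and $f(0)=0$. Its stationary points accumulate at $0$, and it satisfies the LHEB with exponent $2$ and $\mu=1$. By Theorem 3.1, $e_\lambda f$ has the KL exponent $1/2$ at $0$ for every $\lambda>1/2$. By Corollary 4.1, $e_{1/2}f$ still satisfies the Kurdyka inequality at $0$. In particular, its stationary points do not accumulate at $0$, contrary to the computation in [11, Example 4.2].

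**Example 4.2.** The staircase function of [11, Example 4.1] has no KL exponent at $0$. It vanishes for $x\le0$ and satisfies $f(x)\ge x/2$ for $x>0$. So it satisfies the LHEB with exponent $2$ and an arbitrarily small constant. By Theorem 3.1, all its Moreau envelopes have the KL exponent $1/2$ at $0$. Indeed, $e_\lambda f(x)=\max\{x,0\}^2/(2\lambda)$ for $x\le\lambda/2$. This corrects the discontinuous formula for $e_{1/2}f$ given there.

## 5. Concluding remarks

We have shown that the Moreau envelope turns growth into the KL property without any regularity of the function, and we have found the exact amount of growth required. The transition occurs at $\mu=2\lambda$. There the concave KL property, the Kurdyka inequality and the finite length of proximal sequences obey different tests. At a unique minimizer, the last two also depend on the dimension.

Our results concern exact proximal points, whose computation may be a nonconvex problem when $\lambda$ is large. It would be useful to know which errors in this computation the tests can tolerate. Another question is to find the test for a prescribed solution set, lying between the single point of Theorem 4.1 and the arbitrary sets of Theorem 3.2.
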